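# Which drifts can be ignored in fractional diffusion processes with random effects?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fractional diffusion with an additive random effect and an unknown drift $a$, El Omari, El Maroufy and Fuchs estimate the effect as if $a$ were zero. We determine how sparse a bounded Lipschitz drift must be for this to work when $H>1/2$. Let $\delta$ be nonincreasing, and put $e_0=1$, $e_{m+1}=\exp e_m$. The estimator is consistent for all drifts satisfying $\int_I|a|\le C|I|^{1-\delta(|I|)}$ if and only if $\sum_m\delta(e_m)^{1-H}=\infty$. When the series converges, a drift carried by a Cantor-like set slows the subjects down to polylogarithmic growth. With Brownian noise, by contrast, every drift whose absolute averages tend uniformly to zero can be ignored.

## 1 Introduction

Fractional Brownian motion (fBm) [10] is the standard noise for data with long memory. It is the centered Gaussian process $W^H$ with $W^H_0=0$ and $\mathbb E(W^H_t-W^H_s)^2=|t-s|^{2H}$. For $H>1/2$, the correlations of its increments are positive and not summable.

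Long-time inference for nonlinear equations driven by fBm mostly relies on a confining drift and the resulting ergodicity [9, 12]. Much less is known about transport through an inhomogeneous medium. Simulations have been used to study escape from a well [14], and they indicate that fractional noise creates a current in an asymmetric periodic potential [1]. The laws of large numbers for walks in inhomogeneous environments [3, 15] rest on the Markov property.

For diffusions with random effects, nonparametric estimation of the density of the effects was studied in [4]; see [6] for a review and [5] for likelihood methods with fractional noise. El Omari, El Maroufy and Fuchs [7] consider
$$dX_t=\big(a(X_t)+\phi\, b(t)\big)dt+\sigma(t)\,dW^H_t,\qquad H>1/2,$$
where $a$ may be unknown. They estimate $\phi$ without using $a$, and insert the estimates into kernel and histogram estimators. When $b\equiv1$ and $\sigma$ is constant, as in their simulations, their estimate of $\phi$ is the mean velocity $(X_T-X_0)/T$. They justify ignoring $a$ by assumptions $\mathbf A_2$ and $\mathbf A_2'$, which bound an additive functional of the solution.

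Those are hypotheses on the trajectory. We ask how small $a$ itself has to be. With Brownian noise, it suffices that the averages of $|a|$ over long intervals tend uniformly to zero (Proposition 4.1). We show that this is false for every $H>1/2$, and we find the exact replacement (Theorem 3.1). For instance, the bound
$$\frac1{|I|}\int_I|a|\le C\,|I|^{-(1+\log^*|I|)^{-\theta}},$$
where $\log^*$ is the iterated logarithm, guarantees consistency if and only if $\theta\le1/(1-H)$. To our knowledge, neither the failure of the Brownian criterion nor the sufficiency of a polynomial bound was known.

The mechanism is the following. With probability about $\exp(-\eta^2\ell^{2-2H})$, the noise imitates an extra force $\eta$ for a time $\ell$. A drift-free gap of length $\delta\ell$ is crossed backwards with probability about $\exp(-(\delta\ell)^{2-2H})$. So if a force $\phi$ moves the subject freely at scale $\ell$, the force $\phi-c\delta^{1-H}$ still moves it forward, but only after an exponentially long time. Each exponentiation of the scale thus lowers the force needed for motion by about $\delta^{1-H}$. The series decides whether that force falls to zero.

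Three of our tools come from the percolation of strongly correlated Gaussian fields [8, 11]: pricing a tilt by its Cameron–Martin norm, separating local from long-range noise, and paying for decoupling by a small change of parameter ("sprinkling").

Section 2 introduces the model and notation. Section 3 contains the main results, with one subsection for each half of the criterion. Section 4 gives examples and Section 5 concluding remarks. The appendix proves five lemmas on crossings.

## 2 Model and notation

Consider $N$ subjects with dynamics
$$dX^i_t=\big(a(X^i_t)+\phi_i\big)dt+\sigma\,dW^{H,i}_t,\qquad X^i_0=x_0 .$$
Here $a$ is bounded and Lipschitz, $\sigma>0$, and the $W^{H,i}$ are independent fBms. The $\phi_i$ are i.i.d. with density $f$ and independent of the noise. Except in Proposition 4.1, $1/2<H<1$. The estimator of [7] is
$$\widehat\phi_{i,T}=\frac{X^i_T-x_0}{T}=\phi_i+\frac1T\int_0^Ta(X^i_t)\,dt+\frac{\sigma W_T^{H,i}}T.\tag{1}$$
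Write $X^{x,\phi}$ for the solution started at $x$ with a deterministic effect $\phi$, which we call the *force*. The drift $a$ is *negligible* if $X_T^{x,\phi}/T\to\phi$ in $L^2$ for all $x,\phi\in\mathbb R$.

We put $\beta=1-H\in(0,1/2)$ and $W=\sigma W^H$. The $L^2(\mathbb R)$ norm is $\|\cdot\|$, and $c,C$ are positive constants that may change from line to line.

**The noise.** By [10], there is a two-sided Brownian motion $B$ such that
$$W_v-W_u=\int_{\mathbb R}\int_u^vk(t-r)\,dt\,dB_r,\qquad k(t)=c_{H,\sigma}\,t^{-1/2-\beta}\mathbf 1_{t>0}.$$
For $g\in L^2(\mathbb R)$, let $W^g_t=W_t+\int_0^tk*g$. We have
$$\Big|\int_u^vk*g\Big|\le\sigma\|g\|\,|v-u|^H,\qquad\|k*g\|_{1/\beta}\le C\|g\|,\tag{2}$$
$$|k*g(t)|\le C\|g\|R^{-\beta}\quad\text{if }g=0\text{ on }[t-R,t].\tag{3}$$
The second bound in (2) is the Hardy–Littlewood inequality [16, Ch. V]. The other two follow from Cauchy–Schwarz.

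To *resample $W$ before time $t-R$* is to replace the increments of $B$ before that time by independent copies. The resulting process $\widetilde W$ has the law of $W$ and is independent of the discarded increments. After time $t$, the difference $W-\widetilde W$ has a Gaussian derivative of variance at most $2\int_R^\infty k^2$. Its total variation therefore satisfies
$$\mathbb E\,\mathrm{TV}_{[t,t+\tau]}(W-\widetilde W)\le C\tau R^{-\beta}.\tag{4}$$

Let $\mathcal G(s,\lambda,T)$ be the event that $|W_v-W_u|\le s+\lambda(v-u)$ for all $0\le u\le v\le T$. If it fails, then for some $n\ge0$ the oscillation of $W$ exceeds $c_\lambda2^ns$ on one of at most $T+1$ fixed intervals of length $2^{n+1}s$. Self-similarity and the Gaussian tail of the supremum give
$$\mathbb P\big(\mathcal G(s,\lambda,T)^c\big)\le C_\lambda T\exp(-c_\lambda s^{2\beta}),\qquad s,T\ge1.\tag{5}$$

**Crossings.** For a continuous path $w$, the solutions of $dz=(a(z)+\phi)dt+dw$ preserve their order, and they increase with the force, even a time-dependent one. We say that $w$ *crosses $I=[x,y]$ upward during $J$ at force $\phi$* if some solution goes from $x$ to $y$ on a subinterval of the time interval $J$. Downward crossings are defined likewise.

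A crossing can be trimmed so that it stays in $I$. Its occurrence thus depends only on $a|_I$ and on the increments of $w$ in $J$. An upward crossing persists if $I$ shrinks, $J$ grows or $\phi$ increases.

Define the mean costs of forcing and of suppressing a crossing at force $\phi$:
$$\mathsf F^\uparrow(I,T,\phi)=\mathbb E\inf\{\|g\|:W^g\text{ crosses }I\text{ upward during }[0,T]\},$$
$$\mathsf S^\uparrow(I,T,\phi)=\mathbb E\inf\{\|g\|:W^g\text{ does not cross }I\text{ upward during }[0,T]\}.$$
Define $\mathsf F^\downarrow$ and $\mathsf S^\downarrow$ in the same way. Each infimum $Z$ is finite and universally measurable, and its law is unchanged when the time interval is translated. It changes by at most $\|g\|$ when $W$ is replaced by $W^g$. Gaussian concentration [2, §4.5] therefore gives $\mathbb P(|Z-\mathbb EZ|\ge t)\le2e^{-t^2/2}$. In particular,
$$\mathbb P(W\text{ crosses})\le2e^{-\mathsf F^2/2},\qquad\mathbb P(W\text{ does not cross})\le2e^{-\mathsf S^2/2},\tag{6}$$
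and any $n$ such infima satisfy
$$\mathbb E\max_{l\le n}|Z_l-\mathbb EZ_l|\le C\sqrt{\log 2n}.\tag{7}$$

## 3 Main results

Let $\delta:[1,\infty)\to(0,1]$ be nonincreasing. Let $\mathcal A_\delta$ be the class of bounded Lipschitz functions $a$ for which there is a constant $C_a$ such that
$$\int_I|a|\le C_a|I|^{1-\delta(|I|)}\qquad\text{for every interval }I\text{ with }|I|\ge1.$$
Put $e_0=1$ and $e_{m+1}=\exp e_m$.

**Theorem 3.1.** *Let $1/2<H<1$.*

(i) *If $\sum_m\delta(e_m)^{1-H}=\infty$, then every $a\in\mathcal A_\delta$ is negligible.*

(ii) *If $\sum_m\delta(e_m)^{1-H}<\infty$, then for every $M>0$ there is $a\in\mathcal A_\delta$ such that, for each $x$, almost surely,*
$$\sup_{|\phi|\le M}|X_t^{x,\phi}|\le(\log t)^{\frac1{2-2H}+o(1)}\qquad\text{as }t\to\infty.$$

Below, $C_*\ge1$ is the absolute constant of Lemma A.2, and $D=D(H)$ is the exponent of Lemma A.5.

### 3.1 Consistency when the series diverges

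Fix $a\in\mathcal A_\delta$, a target force $\phi_*>0$ and $0<\varepsilon\le\phi_*/8$. Put $\phi^*=\phi_*+\|a\|_\infty$. Constants in this subsection may depend on these data.

Call an interval *clean* if $|a|\le\varepsilon$ on it. Since $a$ is Lipschitz, $\int_I|a|\ge c$ whenever $|I|\ge1$ and $I$ is not clean. We shall lower the force in the following property.

**V**$(\phi,n)$: for all $x$ and all $t\ge n$, $\ \mathbb P(X^{x,\phi}_t\ge x+\phi_*t/4)\ge1/2$.

**Proposition 3.2.** *There are $c_0,n_0>0$ with the following property. Let $n\ge n_0$, and put*
$$n'=\exp\exp\exp n,\qquad\nu=\delta(n'),\qquad\eta=c_0\nu^\beta .$$
*Suppose that $\nu\ge1/\log n$ and that $\mathbf V(\phi,n)$ holds for some $\phi\in[\phi_*,\phi^*]$. Then*
$$\mathbb E\int_0^t|a(X_s^{x,\psi})|\,ds\le2\varepsilon t\qquad\text{for all }x\in\mathbb R,\ t\ge n',\ \psi\in[\phi-\eta,\phi].\tag{8}$$

*Proof.* We choose, in this order, an integer $j$, a constant $c_1\le1$, then $c_0\le\phi_*/8$, and finally $n_0$. The constants $c,C$ do not depend on $c_0$ or $n$. All forces used are at least $\phi_*/2$, so the total drift is at least $\phi_*/4$ on clean intervals. For large $n_0$, we have $\eta^2\ell^{2\beta}\ge\ell^\beta$ for all $\ell\ge n$.

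*Step 1: upward crossings at a smaller force.* Let $\ell\ge n$ and $t=\ell\max(1,8/\phi_*)$. For a suitable $C$, the function $g=C\eta t^{\beta-1/2}\mathbf 1_{[-t,t]}$ satisfies $k*g\ge4\eta$ on $[0,t]$. Its norm is at most $C\eta\ell^\beta$.

By $\mathbf V(\phi,n)$, with probability at least $1/2$ the path $W^g$ crosses a given interval of length $\ell+2$ upward during $[0,t]$ at force $\phi-4\eta$. The Cameron–Martin formula and Cauchy–Schwarz give $\mathbb P(W\in A)\ge e^{-\|g\|^2}\mathbb P(W^g\in A)^2$. Hence Lemma A.5 applies with $Q=\exp(C\eta^2\ell^{2\beta})\ge\max(t,1/\eta)$. For a constant $C_1\ge1$, it gives
$$\mathsf S^\uparrow(I,T(\ell),\phi-3\eta)\ge\ell\quad\text{if }|I|\le\ell,\qquad\text{where }T(\ell)=\exp(C_1\eta^2\ell^{2\beta}).\tag{9}$$

*Step 2: downward crossings are expensive.* Fix an even integer $j$ with $\sqrt{j/4}\ge2j^\beta$; this is possible because $\beta<1/2$. For $0\le i\le i_*:=\lceil3(\log n)^2\rceil$, set
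$$\ell_i=j^in,\qquad\psi_i=\phi-3\eta+\sum_{l<i}\ell_l^{-\beta},\qquad\mu_i(I)=|I|-n^2(1+\nu)^i\int_I|a|.$$
For large $n_0$, $\psi_i\le\phi-2\eta$.

If $\mu_i(I)\ge\ell_i$, then $|I|\ge\ell_i$ and $\int_I|a|\le|I|/n^2$. So $I$ contains at least $|I|/(4n)$ nonoverlapping clean intervals of length $n$. By Lemma A.1,
$$\mathsf F^\downarrow(I,T,\psi_0)\ge c\,\ell_i^\beta\qquad\text{if }\mu_i(I)\ge\ell_i\text{ and }\log T\le cn^{2\beta}.\tag{10}$$
We extend this to long horizons by proving, by induction on $i$, that
$$\mathsf F^\downarrow(I,T,\psi_i)\ge c_1\ell_i^\beta-C_*\sqrt{\log T}\qquad\text{if }\mu_i(I)\ge\ell_i\text{ and }T\ge2.\tag{11}$$
For $i=0$ and small $c_1$, either (10) applies or the right side of (11) is negative.

Assume (11) for some $i<i_*$, and let $\mu_{i+1}(I)\ge\ell_{i+1}$. Then
$$\mu_i(I)=\frac{\mu_{i+1}(I)+\nu|I|}{1+\nu}\ge\frac{\ell_{i+1}+\nu|I|}2 .$$
Cut $I$ into $\lceil\nu|I|/\ell_{i+1}\rceil$ equal parts. Since $\mu_i$ is additive, one part $I'$ satisfies
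$$|I'|\le\ell':=\ell_{i+1}/\nu,\qquad\mu_i(I')\ge\ell_{i+1}/2 .$$
By continuity, $I'$ contains $j/2$ nonoverlapping intervals on each of which $\mu_i=\ell_i$.

Apply Lemma A.3(ii) to these intervals, with $R=\ell_i^2$ and $\gamma=\ell_i^{-\beta}$. The first term of the minimum is controlled by (11). Since $\log R=O((\log n)^2)$, (10) bounds the second term below by $c\ell_i^\beta$. The third term equals $c\ell_i^\beta$. Taking $2j^\beta c_1$ smaller than these constants $c$, we obtain
$$\mathsf F^\downarrow(I',T,\psi_{i+1})\ge2c_1\ell_{i+1}^\beta-C\sqrt{\log T}.$$
For $T=3T(\ell')$, the last term is at most $C\eta(\ell_{i+1}/\nu)^\beta=Cc_0\ell_{i+1}^\beta$. Choose $c_0$ so that $Cc_0\le c_1$. Lemma A.2 and (9) then give (11) at level $i+1$ for $I'$, and hence for $I$.

Now put $L=2\ell_{i_*}\le e^n$. Since $\log j\ge2$, every interval $I$ of length $L$ satisfies
$$n^2(1+\nu)^{i_*}\int_I|a|\le Cn^2e^{\nu i_*}L^{1-\nu}\le Cn^2e^{-\nu i_*}L\le L/2 .$$
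Thus (11) applies to every such interval, with $i=i_*$. Put $\tau=T(5L)$, so that $\exp(n^\beta)\le\tau\le e^L$. After decreasing $c_0$, we have $\mathsf F^\downarrow(I,\tau,\phi-2\eta)\ge c_1L^\beta/4$.

Let $\mathcal E(y)$ be the event that, during $[0,\tau]$ and at force $\phi-2\eta$, the noise crosses $[y-2L,y+3L]$ upward and crosses neither $[y-L-2,y-2]$ nor $[y+3,y+L+3]$ downward. By (6) and (9), after a last decrease of $c_0$,
$$\mathbb P(\mathcal E(y)^c)\le6\exp(-cL^{2\beta})\le\tau^{-4-7/\beta}\qquad\text{for every }y.\tag{12}$$

*Step 3: most time windows make progress.* Let $X=X^{x,\psi}$ with $\psi\in[\phi-\eta,\phi]$. Call a window $[u,u+\tau]$ *good* if $X_{u+\tau}\ge X_u+1$ and the oscillation of $W$ on the window is at most $\tau$. We claim that every window is bad with probability at most $C\tau^{-4}$.

Put $R=\tau^{7/\beta}$ and resample $W$ before $u-R$. The point $z=X_{(u-R)^+}$ is independent of $\widetilde W$. By (4), (5) and (12), the following hold outside an event of probability $C\tau^{-4}$:

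- $|X_u-z|\le CR$, and the oscillation of $W$ on the window is at most $\tau$;
- the total variation of $W-\widetilde W$ on the window is at most $\tau^{-2}$;
- $\widetilde W_{u+\cdot}-\widetilde W_u$ satisfies $\mathcal E(z+r)$ for all integers $|r|\le CR+1$.

Choose $y=z+r$ with $|y-X_u|\le1$. By Lemma A.4, at force $\psi$ the path $W$ crosses $[y-2L+1,y+3L-1]$ upward during the window. By the same lemma, it crosses neither $[y-L-3,y-1]$ nor $[y+2,y+L+4]$ downward.

Hence $X$ stays above $y-L-3$. The upward crossing then pushes it past $y+L+4$, after which it stays above $y+2$. The window is good, as claimed.

*Step 4: occupation time.* Since $e^\tau\le n'$, the average of $|a|$ on an interval of length $e^\tau$ is at most $Ce^{-\nu\tau}\le\tau^{-3}$. Therefore
$$\int_I|a|\le\tau^{-3}(|I|+n')\qquad\text{for every interval }I.\tag{13}$$
Let $t\ge n'$, $q=\lceil t/\tau\rceil$ and $x_l=X_{l\tau}$. Let $q'$ be the number of good windows $[l\tau,(l+1)\tau]$, $l<q$, in which $X$ visits $\{|a|>\varepsilon\}$. For each of these, $[x_l,x_l+1]$ lies in the $C\tau$-neighbourhood $\mathcal D$ of $\{|a|>\varepsilon\}$.

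The function $\Gamma(y)=\int_x^y\mathbf 1_{\mathcal D}$ is nondecreasing and 1-Lipschitz. Summing its increments along $(x_l)$ gives
$$q'\le\Gamma(x_q)+\sum_{l<q,\ l\text{ bad}}|x_{l+1}-x_l|.$$
Each unit interval that is not clean contributes at most $C\tau$ to the measure of $\mathcal D$. So (13) yields $\mathbb E\,\Gamma(x_q)\le C\tau^{-2}t\le Cq/\tau$. By Step 3 and Cauchy–Schwarz, the sum also has mean at most $Cq/\tau$. Consequently
$$\mathbb E\int_0^t|a(X_s)|\,ds\le\varepsilon t+C\tau\big(\mathbb Eq'+q\tau^{-4}\big)\le\varepsilon t+Ct/\tau\le2\varepsilon t.\qquad\square$$

*Proof of Theorem 3.1(i).* If (8) holds and $\psi\ge\phi_*$, then $\mathbb E|X^{x,\psi}_t-x-\psi t|\le3\varepsilon t$ for $t\ge n'$, provided $n$ is large. Markov's inequality then gives $\mathbf V(\psi,n')$. Moreover, $\mathbf V(\phi^*,n)$ holds for every $n$, because $X_t^{x,\phi^*}\ge x+\phi_*t+W_t$.

Put $\nu_m=\delta(e_{3m+3})$. By monotonicity, $\sum\nu_m^\beta=\infty$. The indices with $\nu_m<1/\log e_{3m}$ contribute a finite amount to this sum, and we skip them. Starting from $\phi^*$, apply Proposition 3.2 with $n=e_{3m}$ at each remaining large index. Each application lowers the force by $c_0\nu_m^\beta$. After finitely many applications, (8) holds with $\psi=\phi_*$.

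Since $\varepsilon$ is arbitrarily small, $t^{-1}\int_0^t|a(X_s^{x,\phi_*})|ds\to0$ in $L^1$. It is bounded, so it also tends to zero in $L^2$. By (1), this proves the assertion for positive forces. Reflection gives negative forces. The force $0$ follows from $X^{x,-\phi}\le X^{x,0}\le X^{x,\phi}$ on letting $\phi\downarrow0$. $\square$

As in [7], let $\widehat f^{(1)}_h$ be the kernel estimator with bandwidth $h$ built from the $\widehat\phi_{i,T}$. We assume that the kernel $K$ is integrable, $\int K=1$ and $\|K\|+\|K'\|<\infty$. Let $\widehat f^{(3)}_h$ be the untrimmed histogram with bins of width $h$. Write $\bar f^{(1)}_h$ and $\bar f^{(3)}_h$ for the same estimators built from the unobserved $\phi_i$.

**Corollary 3.3.** *In case* (i), *for every density $f$ and every $h>0$,*
$$\sup_N\Big(\mathbb E\|\widehat f^{(1)}_h-\bar f^{(1)}_h\|^2+\mathbb E\|\widehat f^{(3)}_h-\bar f^{(3)}_h\|_1\Big)\longrightarrow0\qquad\text{as }T\to\infty .$$
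*Hence both estimators have the rates of direct observation if $T(N)$ grows fast enough.*

*Proof.* By (1) and bounded convergence, $\mathbb E|\widehat\phi_{1,T}-\phi_1|^2\to0$. The first term is at most $h^{-3}\|K'\|^2$ times this quantity. The second is at most twice the probability that $\widehat\phi_{1,T}$ and $\phi_1$ lie in different bins, which tends to zero because $\phi_1$ has a density. $\square$

### 3.2 Trapping when the series converges

Assume that $\sum\delta(e_m)^\beta<\infty$. Fix an integer $j$ with
$$\sqrt{j/2}\ge2(2j)^\beta,\qquad j^{2\beta}\ge160D^2.\tag{14}$$
We shall choose a large constant $\Lambda$, and then a large integer $i_0$. The constants $c,C$ may depend on $H,\sigma,M,j$, but not on $\Lambda$ or $i_0$.

**Parameters.** Put $r_0=100$ and $r_{m+1}=\exp\sqrt{r_m}$. Then $r_{m+2}\ge\exp r_m$, so $r_{2m}\ge e_m$ and $\sum\delta(r_m)^\beta<\infty$. The sequence
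$$d_m=\max\Big\{(m+1)^{-2},\ \max_{l\le m}2^{l-m}\big(4\log(2j)\,\delta(r_l)\big)^\beta\Big\}$$
is summable and nonincreasing, and $d_{m+1}\ge d_m/4$. For an integer $i\in[r_m,r_{m+1})$, set
$$\theta_i=d_m,\qquad\psi_i=M+\Lambda^3\sum_{l\ge m}d_l+\sum_{l\ge i}l^{-2},\qquad i'=\lfloor(\log i)^2\rfloor .$$
Take $i_0$ so large that $i_0'\ge100$ and, for all $i\ge i_0'$,
$$\psi_i\le M+1,\qquad1/\log i\le\theta_i\le\Lambda^{-3}.$$
Since $i<r_{m+1}$ implies $i'<r_m$, we have
$$\psi_{i'}-\psi_i\ge\Lambda^3\theta_i,\qquad\psi_i-\psi_{i+1}\ge i^{-2}\qquad(i\ge i_0).\tag{15}$$

**The drift.** Let $\varepsilon_i=0$ for $i<i_0$ and $\varepsilon_i=\theta_i^{1/\beta}$ for $i\ge i_0$. Start from $E_0=[1,2]$ and $L_0=1$. Let $E_{i+1}$ consist of $j$ translates of $E_i$, the first being $E_i$ itself, separated by gaps of length $s_i=\varepsilon_iL_i$. The convex hull of $E_i$ is $A_i=[1,1+L_i]$, where
$$L_{i+1}=\big(j+(j-1)\varepsilon_i\big)L_i\in[jL_i,2jL_i].$$
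With $E=\bigcup_iE_i$, define
$$a(x)=-(M+3)\big(1-\operatorname{dist}(x,E)\big)^+\quad(x\ge0),\qquad a(-x)=-a(x).$$
An *$i$-block* is the convex hull of one of the translates of $E_i$ that make up $E$. All $i$-blocks carry the same drift, so a path crosses one of them if and only if it crosses $A_i$.

We check that $a\in\mathcal A_\delta$. Let $|I|=\ell\in[L_i,L_{i+1})$ with $i\ge i_0$. Then $I$ comes within distance $1$ of at most $C$ of the $i$-blocks and their reflections. Hence
$$\int_I|a|\le Cj^i\le C\ell\prod_{l<i}(1+\varepsilon_l/2)^{-1}\le C\ell\,e^{-(i-i_0)\varepsilon_i/4}.$$
Since $\ell\ge i$, we have $\varepsilon_i\ge4\log(2j)\delta(\ell)$. Also $\ell\le(2j)^{i+1}$. The right side is therefore at most $Ce^{i_0}\ell^{1-\delta(\ell)}$. Shorter intervals only affect the constant.

Finally, put
$$\omega_i=\theta_iL_i^\beta,\qquad T_i=\exp(\Lambda^2\omega_i^2).$$
Then $j^\beta/4\le\omega_{i+1}/\omega_i\le(2j)^\beta$ and $\omega_i\ge j^{\beta i}/\log i$. For $i\ge i_0$, we also have $\omega_i=s_i^\beta$.

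**Proposition 3.4.** *If $\Lambda$ and then $i_0$ are large enough, the following statements hold.*

(a$_i$) *For $i\ge i_0'$ and $T\ge2$, $\ \mathsf F^\uparrow(A_i,T,\psi_i)\ge\Lambda^2\omega_i-C_*\sqrt{\log T}$.*

(b$_i$) *For $i\ge i_0$ and each $i$-block $[x,y]$, there is $t\le2T_i$ such that $\mathbb P(X_t^{y-s_i,\psi_i}\le x+s_i)\ge T_i^{-3}$.*

*Proof.* For $i_0'\le i\le i_0$, the block $A_i$ has no gaps, and $a+\psi_i\le-2$ on it. Moreover $\Lambda^2\omega_i\le L_i^\beta/\Lambda$. So Lemma A.1 gives (a$_i$) when $\log T\le cL_i^{2\beta}$, and for larger $T$ the asserted lower bound is negative.

For $i=i_0$, the event $\mathcal G(s_i/2,1,L_i)$ has probability at least $1/2$. On it, $X_v-X_u\le s_i/2-(v-u)$ whenever $X$ stays in the block during $[u,v]\subset[0,L_i]$. The solution started at $y-s_i$ therefore does not reach $y$, and it lies below $x+s_i$ at time $L_i$. This proves (b$_{i_0}$).

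Now let $i\ge i_0$, and assume both statements up to level $i$.

*Step 1: the next block is crossed downward.* Write $s=s_i$. For any $z$,
$$\mathbb P(X^{z,\psi_i}_s\le z-3s)\ge\mathbb P(W_s\le-Cs)\ge e^{-C\omega_i^2}\ge1/T_i .$$
Let $[x,y]$ and $[\bar x,\bar y]$ be consecutive $i$-blocks in $A_{i+1}$, so that $\bar x=y+s$. Use this estimate and (b$_i$) alternately, on five consecutive deterministic time intervals, for the descents
$$\bar y+2s\ \to\ \bar y-s\ \to\ \bar x+s\ \to\ y-s\ \to\ x+s\ \to\ x-2s .$$

The probability that all five descents occur is at least the product of their probabilities. Indeed, a Gaussian vector with nonnegative covariances is associated [13]. The increments of $W$ have nonnegative covariances, and a sufficiently fine Euler approximation of a solution is a nondecreasing function of them. The inequality passes to the limit.

So $[x-2s,\bar y+2s]$ is crossed downward within time $T_i^9$ with probability at least $T_i^{-9}$. Put $\tau=T_i^{9D}$. By Lemma A.5 and (6), in any given window of length $\tau$, the interval $[x-1,\bar y+1]$ is crossed downward at force $\psi_i-1/T_i$ with probability at least $1-1/(4j)$.

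By (a$_i$), $\mathsf F^\uparrow(A_i,j\tau,\psi_i)\ge(\Lambda^2-C\Lambda)\omega_i$. Hence, with probability at least $3/4$, no $i$-block is crossed upward during $[0,j\tau]$.

Assign successive windows to the $j-1$ pairs of consecutive blocks, from right to left. With probability at least $1/2$, all these downward crossings occur and no $i$-block is crossed upward. On this event, a solution that has passed below a block stays below the right end of that block, so the next crossing pushes it below the next block. Thus the 1-neighbourhood of $A_{i+1}$ is crossed downward during $[0,j\tau]$.

Apply Lemma A.5 again, with $Q=T_i^{10D}$. By (14), $Q^D\le T_{i+1}$. By (15), $\psi_i-2/T_i\ge\psi_{i+1}$. Therefore
$$\mathsf S^\downarrow(A_{i+1},T_{i+1},\psi_{i+1})\ge T_i\ge\Lambda^2\omega_{i+1}.\tag{16}$$

Next, $\log T_{i+1}=\Lambda^2s_{i+1}^{2\beta}=o(s_{i+1}^2)$. So with probability at least $1/2$, the downward crossing in (16) occurs and no solution moves by more than $s_{i+1}$ in any unit of time up to $2T_{i+1}$. Round the endpoints of the crossing time up to integers. There are at most $4T_{i+1}^2$ possible pairs, so one pair has probability at least $T_{i+1}^{-3}$. Order preservation and stationarity of the increments give (b$_{i+1}$).

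*Step 2: fast upward crossings are expensive.* Put $R=L_i^2$ and $J=[0,2R]$. We show that
$$\mathsf F^\uparrow(A_i,2R,\psi_i)\ge j\Lambda^2\omega_i.\tag{17}$$
Let $\mathcal E$ be the event that $\mathcal G(L_{i'},1,2R)$ holds and that $W$ does not cross $A_{i'}$ upward during $J$ at force $\psi_{i'}$. We have $\log R\le Ci$, whereas $\omega_{i'}$ grows faster than every power of $i$. By (5), (6) and (a$_{i'}$), $\mathbb P(\mathcal E)\ge1/2$.

Put $\zeta=2j\Lambda^2\theta_i\le2j/\Lambda$. Suppose that, on $\mathcal E$, some $g_i$ with $\|g_i\|\le\zeta L_i^\beta$ makes $W^{g_i}$ cross $A_i$ upward during $J$ at force $\psi_i$. For $l=i-1,\dots,i'+1$, we construct $g_l$ such that
$$\|g_l\|\le\zeta2^{l-i}L_l^\beta$$
and $W^{g_l}$ crosses $A_l$ upward during $J$ at force $\psi_i+C_2\zeta(1-2^{l-i})$. The constant $C_2$ will not depend on $\Lambda$, so we may assume that $C_2\zeta\le\Lambda^3\theta_i/2$. All these forces are then at most $M+2$.

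Suppose that $g_{l+1}$ is given and that $W^{g_{l+1}}$ crosses an $l$-block within $J$ in a time $t\le L_l$. Since $a\le0$ on the block, (2) and the definition of $\mathcal E$ give
$$L_l\le(M+3)t+L_{i'}+\sigma\zeta L_{l+1}^\beta L_l^H\le(M+3)t+L_l/2 .$$
So no such crossing takes a time at most $R_l=L_l/(2M+7)$. Lemma A.3(i) provides $g_l$ with $\|g_l\|\le\sqrt{2/j}\,\|g_{l+1}\|$, and by (14) this is the required norm bound. The force increases by at most $C\|g_{l+1}\|R_l^{-\beta}\le C_2\zeta2^{l-i}$, which defines $C_2$ and completes the construction.

At $l=i'+1$, we have $\|g_l\|\le2^{-i/2}$. By (2) and Lemma A.4, $W$ itself crosses the second $i'$-block of $A_{i'+1}$ upward during $J$, at force
$$\psi_i+\Lambda^3\theta_i/2+C2^{-i/2}\le\psi_{i'},$$
where we used (15). This contradicts $\mathcal E$. So the forcing cost is at least $\zeta L_i^\beta=2j\Lambda^2\omega_i$ on $\mathcal E$, and (17) follows.

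*Step 3: all upward crossings are expensive.* Apply Lemma A.3(ii) to the $j$ blocks of $A_{i+1}$, with $R=L_i^2$ and $\gamma=i^{-2}$. By (a$_i$), (14), (15) and (17),
$$\begin{aligned}\mathsf F^\uparrow(A_{i+1},3T_{i+1},\psi_{i+1})&\ge\min\big\{\sqrt{j/2}\,\Lambda^2\omega_i,\ j\Lambda^2\omega_i,\ ci^{-2}L_i^{2\beta}\big\}-C\Lambda\omega_{i+1}\\&\ge(2\Lambda^2-C\Lambda)\,\omega_{i+1}\ \ge\ \Lambda^2\omega_{i+1}.\end{aligned}$$
Lemma A.2 and (16) now give (a$_{i+1}$). $\square$

*Proof of Theorem 3.1(ii).* By (a$_i$), $\mathsf F^\uparrow(A_i,T_i,M)\ge\omega_i$. By (6) and the Borel–Cantelli lemma, almost surely no $i$-block is crossed upward during $[0,T_i]$ at force $M$ once $i$ is large. For large $i$, the second $i$-block lies to the right of $x$. Hence
$$X^{x,\phi}_t\le1+L_{i+1}\qquad\text{for all }t\le T_i\text{ and }\phi\le M.$$
If $t\ge T_{i-1}$, then $\log t\ge cL_{i+1}^{2\beta}/(\log i)^2$. This gives the upper bound. The lower bound follows because $a$ is odd and $-W$ has the law of $W$. $\square$

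**Corollary 3.5.** *Take the drift of case* (ii), *and let $f$ be supported in $[-M,M]$. Whenever $T\to\infty$ and $h\to0$, and whatever $N$ is,*
$$\liminf\mathbb E\|\widehat f_h^{(1)}-f\|_1\ge2,\qquad\lim\mathbb E\|\widehat f_h^{(3)}-f\|_1=2 .$$

*Proof.* We have $\widehat\phi_{1,T}\to0$ almost surely. So for either estimator $\widehat f$ and every $r>0$, $\mathbb E\int_{-r}^r\widehat f\to1$. Since $\int\widehat f=\int f=1$, we have $\|\widehat f-f\|_1\ge2\int_{-r}^r(\widehat f-f)$. Now let $r\to0$. The histogram is a probability density, so its risk is also at most $2$. $\square$

## 4 Examples

The scales in Theorem 3.1 are beyond the reach of simulation, so we illustrate it with explicit classes.

**Polynomial sparsity.** For constant $\delta$, the series diverges. For example, every bounded Lipschitz drift supported within distance $1$ of the integers with ternary digits in $\{0,2\}$ is negligible. This holds however large the drift and however small the effect.

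**Almost polynomial sparsity.** For $\delta(\ell)=1/\log\log(\ell+16)$, the series converges. The resulting trapping drift has absolute averages at most $C\ell^{-1/\log\log(\ell+16)}$ on all intervals of length $\ell$.

**The threshold.** Let $\log^*\ell=\min\{m:e_m\ge\ell\}$ and $\delta(\ell)=(1+\log^*\ell)^{-\theta}$, with $\theta\ge0$. The series is $\sum(1+m)^{-\theta(1-H)}$. So all drifts of the class are negligible exactly when $\theta\le1/(1-H)$.

This threshold tends to $2$ as $H\downarrow1/2$. At $H=1/2$ itself there is no threshold, as the classical scale-function computation shows.

**Proposition 4.1.** *Let $H=1/2$, and let $a$ be bounded and Lipschitz. If $\sup_{|I|=\ell}\int_I|a|=o(\ell)$ as $\ell\to\infty$, then $a$ is negligible.*

*Proof.* As before, it suffices to treat $\phi>0$. Define $U$ by
$$U'(x)=\frac2{\sigma^2}\int_0^\infty|a(x-z)|\exp\Big(-\frac2{\sigma^2}\int_{x-z}^x(a+\phi)\Big)dz .$$
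Then $\frac{\sigma^2}2U''+(a+\phi)U'=|a|$, and $0\le U'(x)\le C\int_0^\infty|a(x-z)|e^{-cz}dz$. Hence $U'$ is bounded and $U(y)=o(|y|)$. Itô's formula gives $\mathbb E\int_0^T|a(X_t)|dt=\mathbb EU(X_T)-U(x)=o(T)$, and (1) concludes the proof. $\square$

## 5 Concluding remarks

We have found the exact sparsity that allows an unknown bounded drift to be ignored when random effects are estimated under long memory. On one side of the series test, the density estimators of [7] behave, for long enough horizons, as if the effects were observed. On the other side they can collapse to a point mass at zero.

The criterion concerns the classes $\mathcal A_\delta$ and does not characterize individual negligible drifts. Its positive half gives no practical rate, because the horizon in the proof is a tower of exponentials. We do not know the true order of the worst-case horizon. Time-dependent $b$ and $\sigma$ remain open. So does the case $H<1/2$, where both the positivity of $k$ and the inequality $\beta<1/2$ fail.

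## Appendix A

The lemmas below hold for every bounded Lipschitz $a$. Each has a mirror image under $x\mapsto-x$, in which the arrows are exchanged and the force is decreased instead of increased. We use both forms.

**Lemma A.1.** *Let $\lambda>0$. Suppose that $I$ contains $q$ nonoverlapping intervals of length $s$ on which $a+\phi\le-\lambda$. If $s\ge C$ and $0\le\log T\le cs^{2\beta}$, then $\mathsf F^\uparrow(I,T,\phi)\ge c(qs)^\beta$. The constants depend only on $\lambda,H,\sigma$.*

*Proof.* By (5), the event $\mathcal G(s/2,\lambda/2,T)$ has probability at least $1/2$. On this event, suppose that $W^g$ crosses $I$ upward. It crosses the $q$ intervals during nonoverlapping time intervals $[u,v]$, and on each of these
$$s\le-\lambda(v-u)+\frac s2+\frac\lambda2(v-u)+\int_u^vk*g .$$
Since $z-\lambda/2\le C|z|^{1/\beta}$ for all real $z$, we get $\int_u^v|k*g|^{1/\beta}\ge cs$. Summing and using (2) gives $\|g\|\ge c(qs)^\beta$. $\square$

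**Lemma A.2.** *There is an absolute constant $C_*\ge1$ such that, for $T,T'\ge2$,*
$$\mathsf F^\uparrow(I,T',\phi)\ge\min\big\{\mathsf F^\uparrow(I,3T,\phi),\ \mathsf S^\downarrow(I,T,\phi)\big\}-C_*\sqrt{\log T'} .$$

*Proof.* Suppose that $W^g$ crosses $I$ upward during $[u,v]\subset[0,T']$, with the solution in the interior of $I$ on $(u,v)$. Let $lT\le u<(l+1)T$.

If $v\le(l+3)T$, the crossing occurs during $[lT,(l+3)T]$. Otherwise, order preservation excludes a downward crossing of $I$ during $[(l+1)T,(l+2)T]$. So $\|g\|$ is at least the minimum of at most $2(T'+1)$ random costs, each of which has one of the two stated means. Apply (7). $\square$

**Lemma A.3.** *Let $I_1,\dots,I_j$ be nonoverlapping subintervals of $I$, and let $R\ge1$.*

(i) *Suppose that, at force $\phi$, the path $W^g$ crosses $I$ upward during $J$, but crosses no $I_l$ upward during a subinterval of $J$ of length at most $R$. Then there are $l$ and $g'$, with $\|g'\|\le\sqrt{2/j}\,\|g\|$, such that $W^{g'}$ crosses $I_l$ upward during $J$ at force $\phi+C\|g\|R^{-\beta}$.*

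(ii) *For $\gamma>0$ and $T\ge2$,*
$$\mathsf F^\uparrow(I,T,\phi)\ge\min_l\min\Big\{\sqrt{j/2}\;\mathsf F^\uparrow(I_l,T,\phi+\gamma),\ \mathsf F^\uparrow(I_l,2R,\phi),\ c\gamma R^\beta\Big\}-C_j\sqrt{\log T}.$$

*Proof.* (i) The solution crosses the $I_l$ during nonoverlapping time intervals $[u_l,v_l]$, each longer than $R$. The intervals $[u_l-R,v_l]$ therefore cover almost every time at most twice. So for some $l$, the function $g'=g\mathbf 1_{[u_l-R,v_l]}$ satisfies the norm bound. By (3), $|k*(g-g')|\le C\|g\|R^{-\beta}$ on $[u_l,v_l]$. Comparison of solutions gives the crossing.

(ii) Suppose that $W^g$ crosses $I$ upward during $[0,T]$. By (i), one of the following holds:

- $\|g\|$ is at least $\sqrt{j/2}$ times the random cost of forcing some $I_l$ during $[0,T]$ at force $\phi+\gamma$;
- $W^g$ crosses some $I_l$ during a window $[rR,(r+2)R]$, with $r$ an integer in $[0,T]$;
- $C\|g\|R^{-\beta}>\gamma$.

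Take the infimum over $g$ and apply (7). $\square$

**Lemma A.4.** *Let $G$ be continuous, with $|G_v-G_u|\le\rho$ whenever $u,v\in J$ and $|v-u|\le1$. If $w+G$ crosses $[x-\rho,y+\rho]$ upward during $J$ at force $\phi$, then $w$ crosses $[x,y]$ upward during $J$ at force $\phi+(1+\operatorname{Lip}a)\rho$.*

*Proof.* Extend $G$ by constants outside $J$, and put $\xi_t=G_t-\int_t^{t+1}G_s\,ds$, so that $|\xi|\le\rho$. If $z$ is the crossing solution, then $\bar z=z-\xi$ starts at or below $x$ and ends at or above $y$. It satisfies
$$d\bar z_t=\big(a(\bar z_t+\xi_t)+\phi+G_{t+1}-G_t\big)dt+dw_t .$$
This drift is at most $a(\bar z_t)+\phi+(1+\operatorname{Lip}a)\rho$, and comparison concludes the proof. $\square$

**Lemma A.5.** *Put $D=11+15/\beta$. Let $Q$ exceed a constant depending only on $H$, $\sigma$ and $\operatorname{Lip}a$. Suppose that, with probability at least $1/Q$, the path $W$ crosses $[x-1,y+1]$ upward during $[0,Q]$ at force $\phi$. Then*
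$$\mathsf S^\uparrow\big([x,y],Q^D,\phi+1/Q\big)\ge Q .$$

*Proof.* Put $n=\lceil Q^{10}\rceil$ and $R=Q^{15/\beta}$. For $1\le l\le n$, consider the windows $J_l=[2lR,2lR+Q]\subset[0,Q^D]$. Their extensions $J_l^+=[2lR-R,2lR+Q]$ are disjoint. Let $\widetilde W^l$ be obtained by resampling before $2lR-R$, independently for each $l$. The increments of $\widetilde W^l$ on $J_l$ are then independent for different $l$.

By Chebyshev's inequality and (4), both of the following hold with probability at least $1/2$:

- for at least $Q^9/2$ indices $l$, the path $\widetilde W^l$ crosses $[x-1,y+1]$ upward during $J_l$;
- $\mathrm{TV}_{J_l}(W-\widetilde W^l)\le Q^{-3}$ for every $l$.

On this event, let $\|g\|\le2Q$. One of the successful indices satisfies $\|g\mathbf 1_{J_l^+}\|^2\le8Q^{-7}$. By (2) and (3), the increments of $\widetilde W^l-W^g$ over subintervals of $J_l$ of length at most $1$ are bounded by
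$$Q^{-3}+CQ^{-7/2}+CQR^{-\beta}\le2Q^{-3}.$$
By Lemma A.4, $W^g$ crosses $[x,y]$ upward during $J_l$ at force $\phi+1/Q$. So the cost of suppressing the crossing is at least $2Q$ with probability at least $1/2$, and its mean is at least $Q$. $\square$
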